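# Downgrading the p-median and the p-center in a network with arbitrary modification costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a downgrading location problem an actor spends a budget on raising vertex weights, a planner then places the facilities optimally, and the actor wants the planner's cost to be large. This model has so far been studied for one facility and linear modification costs. We allow any number $p$ of facilities and an arbitrary nondecreasing cost function at each vertex, such as a set-up cost. For the $p$-median in an undirected network we give a randomized polynomial time algorithm with approximation ratio $O(\log 2p)$, independent of the size of the network. A constant ratio for all $p$ is obtained in planar networks, in networks with a fixed excluded minor, and in networks of bounded doubling dimension. For the $p$-center we obtain a deterministic constant ratio in every undirected network. All algorithms respect the budget and the number of facilities exactly.

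## 1 Introduction

This paper is about raising the vertex weights of a network, within a budget, so that even the best placement of $p$ facilities becomes expensive.

Suppose that a supplier will open $p$ depots as soon as next year's contracts are known. Each possible contract adds demand at one vertex, and the total volume of new contracts is limited. The supplier wants to know which combination of contracts would lead to the highest transportation cost, given that the depots can still react to it.

For one depot and divisible contracts this is the downgrading 1-median problem of Gassner [10]. She solved it by linear programming and proposed the $p$-median and the $p$-center as the next cases to study. Contracts, however, are usually indivisible or carry a set-up cost. We treat both problems with such costs and with $p$ as part of the input.

### 1.1 Related Problems

Downgrading by vertex weights has been investigated for the 1-median [10], for the Euclidean 1-median (Plastria [18]) and for the 1-center. The last problem is strongly NP-hard on general graphs even for linear costs (Gassner [11]). The recent overview in [2] lists only single-facility results for this model. Edge deletions for the $p$-median and the $p$-center were studied by Bazgan, Toubaline and Vanderpooten [4]. In the robust $p$-median problem [5] the players move in the opposite order.

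The optimal $p$-median value is concave in the weights. For linear costs one can therefore apply the ellipsoid method [12], with a $p$-median approximation algorithm as separation routine. This argument covers neither nonlinear costs nor the $p$-center. We know of no previous approximation guarantee for these cases with general $p$.

The closest algorithmic results concern max-min covering, where demands are selected so that serving them is expensive (Feige et al. [9], Gupta, Nagarajan and Ravi [14]). The objectives there are subadditive, while the $p$-median value vanishes on every set of $p$ demands. Dispersion problems [7, 20] are also related, and some of them are special cases of our model.

We borrow the following ideas:

- the price per facility of Jain and Vazirani [16];
- the greedy selection of balls of Mettu and Plaxton [17] and of Plesník [19];
- random partitions [3, 6];
- the thresholding of [14], in Lemma 8;
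- the use of well-separated substitutes, familiar from core-sets for dispersion [15], in Lemma 9.

### 1.2 Problem definition and organization of the paper

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with positive integer edge lengths and shortest path distance $d$. Let $w_v\ge0$ be integer weights and let $1\le p\le n$. The optimal $p$-median and $p$-center values are

$$z(w)=\min_{X\subseteq V,\,|X|=p}\ \sum_{v\in V}w_v\,d(v,X),\qquad z_\infty(w)=\min_{X\subseteq V,\,|X|=p}\ \max_{v\in V}w_v\,d(v,X).$$

Each vertex has an integer bound $u_v$, given in binary, and a nondecreasing cost function $C_v$ with $C_v(0)=0$. The values of $C_v$ are rational and computable in polynomial time. For a budget $B$ the feasible modifications are

$$\Delta=\Big\{\delta\in\mathbb Z^V\ \Big|\ \sum_{v\in V}C_v(\delta_v)\le B,\ \ 0\le\delta_v\le u_v\text{ for all }v\Big\}.$$

**DownMedian** is to maximize $z(w+\delta)$ over $\Delta$, and **DownCenter** is to maximize $z_\infty(w+\delta)$. An algorithm has ratio $\alpha$ if it returns $\delta\in\Delta$ with at least $1/\alpha$ of the optimal value. Our randomized algorithms always return a feasible $\delta$ and attain their ratio with probability at least $1-2^{-n}$.

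Real increments with costs $s_v+c_v\delta_v$ for $\delta_v>0$ are covered as well, and this includes the model of [10]. A positive optimum is then at least $2^{-N}$, with $N$ polynomial in the input size. Indeed, it requires $p+1$ vertices of positive weight, and the budget left after their set-up costs can be shared equally among them. Rounding the increments down to a grid of polynomial bit length therefore loses at most a factor 2.

DownMedian contains two well-known problems.

- Let $w=0$, $u_v=1$, $C_v(1)=1$ and $B=p+1$, and let all distances be 1 or 2. The optimum is 2 if there are $p+1$ vertices at mutual distance 2, and at most 1 otherwise. As for dispersion [20], every ratio below 2 is thus NP-hard.
- Let each vertex of a candidate set offer a huge increment at cost 1, and let $B=p$. Then the actor dictates the locations. This is the obnoxious $p$-median problem [21], or equivalently the $r$-interdiction median problem [8].

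The complete graph with unit lengths shows the main difficulty. Take $w=0$, $u_v=1$ and unit costs. For $B=p$ the optimum is 0, whereas divisible increments would give $p(1-p/n)$. For $B=p+1\le n$ the optimum is 1, and giving up one modified vertex reduces it to 0. In general, almost the whole budget may be needed just to tie down the $p$ facilities. That part of a solution has to be reproduced without any loss in number or cost.

Section 2 constructs a laminar family of vertex sets which makes this possible. Section 3 derives a constant ratio for DownCenter (Theorem 1). Section 4 gives a constant ratio for DownMedian in networks with a fixed excluded minor or bounded doubling dimension (Theorem 2). Section 5 contains the main result, the ratio $O(\log 2p)$ for DownMedian in all networks (Theorem 3). We do not optimize constants.

### 1.3 Notation

We write $\mathrm{ball}(v,t)=\{x\in V\mid d(v,x)\le t\}$, and $\mathrm{diam}$ for the largest distance in $G$. Throughout,

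$$L=2000,\qquad K=400L,\qquad r_j=L^j\quad(j\in\mathbb Z).$$

We refer to both $j$ and $r_j$ as a *level*.

It is convenient to replace cost functions by *items*. An item $i$ has a location $v_i$, an integer weight $a_i\ge1$ and a cost $c_i$. At vertex $v$ we create an item of weight $w_v$ and cost 0 if $w_v>0$. For every power of two $2^k\le u_v$ with $C_v(2^k)\le B$ we also create an item of weight $2^k$ and cost $C_v(2^k)$. Let $I$ be the set of all items. For $S\subseteq I$ let $a(S)$ and $c(S)$ be the total weight and cost, and put

$$f(S,X)=\sum_{i\in S}a_i\,d(v_i,X),\qquad Z(S)=\min_{|X|=p}f(S,X),\qquad Z_\infty(S)=\min_{|X|=p}\max_{i\in S}a_i\,d(v_i,X).$$

A set $S$ is *feasible* if $c(S)\le B$. A feasible $\delta$ yields a feasible $S$ by rounding the increments down to powers of two and adding the items of weight $w_v$. A feasible $S$ yields a feasible $\delta$ by taking the largest increment chosen at each vertex. For either objective the two conversions together lose at most a factor 4. We therefore maximize $Z$ and $Z_\infty$ over feasible sets. The cases $B=0$ and optimum 0 are trivial and are excluded from now on.

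For $A\subseteq V$ let

$$g_i(A)=a_i\,d(v_i,V\setminus A),$$

with $d(v,\emptyset)=\infty$. Item $i$ pays at least $g_i(A)$ if $A$ contains no facility.

## 2 Dividing the network into cells

Let $\beta\ge2$. A *$\beta$-decomposition* consists, for every level $j$, of a set $V_j\subseteq V$ and a random partition $Q_j$ of $V$, which can be sampled in polynomial time, such that:

- **(P1)** For all $v$ and $t$, the set $\mathrm{ball}(v,t)$ meets more than one part of $Q_j$ with probability at most $\beta t/r_j$.
- **(P2)** Every part containing a vertex within distance $r_j/10$ of $V_j$ has diameter at most $r_j$.

In all our applications only polynomially many levels are nontrivial. Below them $Q_j$ is one fixed partition, and above them $Q_j=\{V\}$. Put $b=10L^3\beta$.

The next lemma combines a random guarantee with a deterministic one. The deterministic guarantee will be used to tie down the facilities.

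**Lemma 1.** *Let a $\beta$-decomposition be given, together with numbers $\gamma_j(x)\in[0,\infty]$ for $x\in V$ which are finite on polynomially many levels only. In polynomial time one can sample a laminar family of subsets of $V$, called cells, with the following properties.*

*(a) Whenever $\gamma_j(x)<\infty$, there are a vertex $z$ with $\gamma_j(z)\le\gamma_j(x)$ and a cell $A$ with $\mathrm{ball}(z,2r_j)\subseteq A\subseteq\mathrm{ball}(x,20r_j)$.*

*(b) Let $t>0$, let $j$ be the largest level with $10r_j\le t$, and let $v\in V_j$. With probability at least $0.99$ some cell of diameter at most $t$ contains $\mathrm{ball}(v,t/b)$.*

*Proof.* For each level $k$ scan the vertices with finite $\gamma_k$ in nondecreasing order of $\gamma_k$. Put a vertex into $N_k$ if its distance to all earlier members of $N_k$ exceeds $10r_k$.

Choose $\theta\in[3,4]$ uniformly at random. We define maps $\varphi_k:V\to V$ and labels from the low levels upwards, starting with the identity map.

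- If $\varphi_{k-1}(v)$ is within $\theta r_k$ of some $z\in N_k$, then $z$ is unique. Set $\varphi_k(v)=z$ and give $v$ the $k$-label $z$.
- Otherwise set $\varphi_k(v)=\varphi_{k-1}(v)$, and let the $k$-label of $v$ be the part of $Q_k$ containing this vertex.

Summing the moves gives $d(v,\varphi_k(v))\le5r_k$. A cell of level $j$ is a maximal set of vertices whose $k$-labels agree for all $k\ge j$. The cells of all levels form a laminar family.

(a) The scan provides $z\in N_j$ with $d(x,z)\le10r_j$ and $\gamma_j(z)\le\gamma_j(x)$. Each $v\in\mathrm{ball}(z,2r_j)$ satisfies $d(\varphi_{j-1}(v),z)\le3r_j$. Hence it has $j$-label $z$ and $\varphi_j(v)=z$. All these vertices lie in one cell of level $j$, and this cell is contained in $\mathrm{ball}(z,5r_j)$.

(b) The level-$j$ cell of $v$ has diameter at most $10r_j\le t$. This is clear if its $j$-label is a vertex. Otherwise it follows from (P2), because $5r_{j-1}\le r_j/10$.

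Let $h$ be the largest level with $r_h\le r_j/(L\beta)$. Then $r_h\ge t/b$. Put $D=\mathrm{ball}(v,r_h)$ and $D'=\mathrm{ball}(v,6r_h)$, so that $\varphi_h(D)\subseteq D'$. Consider two bad events.

1. For some $k>h$ and $z\in N_k$ we have $|d(v,z)-\theta r_k|\le6r_h$. For each $k$ only the unique member of $N_k$ within $5r_k$ of $v$, if there is one, can cause this. The probability is at most $\sum_{k>h}12r_h/r_k=12/(L-1)$.
2. Some $Q_k$ with $k\ge j$ splits $D'$. By (P1) the probability is at most $\sum_{k\ge j}6\beta r_h/r_k\le6/(L-1)$.

With probability greater than $0.99$ neither event occurs. Then, for each $k>h$, the set $D'$ lies inside one of the balls $\mathrm{ball}(z,\theta r_k)$, $z\in N_k$, or misses all of them. By induction, $\varphi_k(D)$ is a single vertex or a subset of $D'$. It follows that all vertices of $D$ have the same $k$-label for every $k\ge j$. So $D$ lies in the level-$j$ cell of $v$. ∎

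## 3 Downgrading the p-center

For the center objective it is enough to find $p+1$ items that cannot share facilities cheaply. Only part (a) of Lemma 1 is needed. We may therefore take $V_j=\emptyset$, $Q_j=\{V\}$ and $\theta=3$.

For every power of two $\Lambda$ between $1/(200L)$ and $a(I)\,\mathrm{diam}$ we proceed as follows. For the levels with $\Lambda/a(I)\le r_j\le\mathrm{diam}$, let $\gamma_j(x)$ be the least cost of an item in $\mathrm{ball}(x,r_j)$ with $a_ir_j\ge\Lambda$. All undefined values are $\infty$. Construct the cells.

Then find a cheapest collection of $p+1$ disjoint cells $A$, each with one item $i$ satisfying $g_i(A)\ge\Lambda$. This is a dynamic program on the tree of cells, indexed by the number of cells chosen. One of the $p+1$ cells receives no facility, so the chosen items have $Z_\infty\ge\Lambda$. We return the solution for the largest $\Lambda$ at which the cost is at most $B$.

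**Theorem 1.** *DownCenter has a deterministic polynomial time algorithm with constant ratio, for all undirected networks and all $p$.*

*Proof.* Let $S^*$ be optimal with value $Z^*\ge1$. Scan its items by nonincreasing weight. Select $i$ if $a_i$ times its distance to the previously selected items is at least $Z^*$. If at most $p$ items were selected, facilities at their locations would give a value below $Z^*$. Hence there are $p+1$ items with $d(v_i,v_k)\ge Z^*/\min\{a_i,a_k\}$ for $i\ne k$.

Take the power of two with $Z^*/(200L)<\Lambda\le Z^*/(100L)$. Let $r(i)$ be the smallest level with $a_ir(i)\ge\Lambda$. Then $100r(i)<Z^*/a_i$, so the sets $\mathrm{ball}(v_i,20r(i))$ are disjoint. By Lemma 1(a), each of them contains a cell $A$ with an item $k$ such that $c_k\le c_i$ and $g_k(A)\ge a_kr(i)\ge\Lambda$. The algorithm therefore succeeds for this $\Lambda$. ∎

## 4 Downgrading the p-median in decomposable networks

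For the median objective, the cost that remains after the facilities have been tied down must also be collected. Part of it arises close to a facility and involves the same items that tie it down. We therefore use two layers of cells.

Fix a price $\lambda>0$. A *configuration* consists of:

- a feasible set $S$;
- pairwise disjoint *outer* cells;
- for each outer cell $A$, two possibly empty families $\mathcal R^1_A,\mathcal R^2_A$ of *inner* cells contained in $A$, all of them pairwise disjoint.

Write $g(A)=\sum_{i\in S}g_i(A)$ and $g(\mathcal R)=\sum_{R\in\mathcal R}g(R)$. The *score* of an outer cell is

$$\min\{\,g(A),\ \lambda+g(\mathcal R^1_A),\ \lambda+g(\mathcal R^2_A),\ 2\lambda\,\}.$$

Without inner cells the score is $\min\{g(A),\lambda\}$. The *value* of a configuration is the sum of its scores minus $p\lambda$.

**Lemma 2.** *$Z(S)$ is at least the value of any configuration with item set $S$.*

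*Proof.* Let $|X|=p$ and let $A$ be an outer cell. We claim that $\lambda|X\cap A|$ plus the cost of the items in $A$ is at least the score of $A$. If $X\cap A=\emptyset$, these items pay at least $g(A)$. If $|X\cap A|=1$, one of the two inner families contains no facility. If $|X\cap A|\ge2$, the first term is at least $2\lambda$. Summing over the outer cells proves the lemma. ∎

**Lemma 3.** *Given the cells and $\lambda$, a configuration whose value is within $\lambda/(80K)$ of the maximum can be found in polynomial time.*

*Proof.* Cap every $g_i(A)$ at $2\lambda$ and round it down to a multiple of $\eta=\lambda/(80K|I|)$. A score drops by at most $\eta$ per item in its outer cell. So the value drops by at most $\lambda/(80K)$.

Fix an outer cell $A$. For every cell $R\subseteq A$ we build a table indexed by the rounded contributions to $g(A)$, $g(\mathcal R^1_A)$ and $g(\mathcal R^2_A)$. It records the least cost at which items and inner cells within $R$ make these contributions. If $R$ itself is used as an inner cell, this is a knapsack problem with polynomially bounded profits. Otherwise we combine, one at a time, the tables of the maximal proper subcells of $R$ and the items lying in none of them.

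This gives the least cost of every rounded score of $A$. A second pass over the tree of cells, indexed by the total score, selects the outer cells. All tables have polynomial size, and costs are never rounded. ∎

Given a $\beta$-decomposition, we run the following algorithm.

- **Step 1 (Price).** For every power of two $\Lambda$ between $1/(200L)$ and $a(I)\,\mathrm{diam}$, set $\lambda=\Lambda/(4b)$ and perform Steps 2 and 3.
- **Step 2 (Cheapest dense sets).** Consider each vertex $x$ and each level with $\Lambda/a(I)\le r_j\le\mathrm{diam}$. Cap the numbers $a_ir_j$ at $\Lambda$ and round them down to multiples of $\Lambda/(2|I|)$. Let $\gamma_j(x)$ be the least cost of a set of items in $\mathrm{ball}(x,r_j)$ whose rounded numbers sum to at least $\Lambda/2$. All undefined values are $\infty$.
- **Step 3 (Cells and configuration).** Sample the cells of Lemma 1 and apply Lemma 3.
- **Step 4 (Output).** Return the configuration of largest value.

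Every set $F$ of items in $\mathrm{ball}(x,r_j)$ with $a(F)r_j\ge\Lambda$ qualifies in Step 2. By Lemma 1(a) there is then a set of cost at most $c(F)$ which gives $g(A)\ge\Lambda/2\ge\lambda$ for a cell $A\subseteq\mathrm{ball}(x,20r_j)$. We call this set, together with $A$, the *substitute* for $F$. It exists for every outcome of the sampling and has score $\lambda$.

For the analysis, fix a feasible set $S^*$ with $Z^*=Z(S^*)>0$. We first find exactly $p$ places that can tie down a facility.

**Lemma 4.** *There are a power of two $\Lambda$ with $1/(200L)\le\Lambda\le Z^*$, a set $X$ of $p$ vertices, and levels $r(x)\le\mathrm{diam}$ for $x\in X$ with the following properties.*

*(a) The items of $S^*$ in $\mathrm{ball}(x,r(x))$ have total weight at least $\Lambda/r(x)$. Distinct $x,x'\in X$ satisfy $d(x,x')>100\max\{r(x),r(x')\}$.*

*(b) Every item of $S^*$ in $\mathrm{ball}(x,30r(x))$ satisfies $a_ir(x)<L\Lambda$.*

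*(c) Put $\rho_i=d(v_i,X)$. If $i\in S^*$ and $\rho_i>0$, then the items $k\in S^*$ in $\mathrm{ball}(v_i,\rho_i/K)$ satisfy $\sum_k a_k\rho_k\le4K\Lambda$.*

*Proof.* For $\Lambda>0$ let $r_\Lambda(y)$ be the smallest level $r$ such that the items of $S^*$ in $\mathrm{ball}(y,r)$ weigh at least $\Lambda/r$. Scan the vertices by nondecreasing $r_\Lambda$. Put $y$ into $X_\Lambda$ if its distance to all earlier members exceeds $100r_\Lambda(y)$. Then $X_\Lambda$ has property (a). Moreover, every $y$ is within $100r_\Lambda(y)$ of a member scanned no later than $y$.

If $|X_\Lambda|>p$, then for any $p$ facilities one of the disjoint sets $\mathrm{ball}(x,2r_\Lambda(x))$, $x\in X_\Lambda$, contains none. Hence $\Lambda\le Z^*$. If $\Lambda\le1/(100L)$, every vertex carrying an item of $S^*$ has $100r_\Lambda<1$ and belongs to $X_\Lambda$. There are more than $p$ such vertices because $Z^*>0$.

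Let $\Lambda$ be the largest power of two with $|X_\Lambda|>p$, and put $r(x)=r_\Lambda(x)$. Since $|X_\Lambda|\ge2$, the separation in (a) gives $r(x)\le\mathrm{diam}$ on $X_\Lambda$.

We have $|X_{2\Lambda}|\le p$. For each $x\in X_{2\Lambda}$ choose a member of $X_\Lambda$ within $100r_\Lambda(x)\le100r_{2\Lambda}(x)$. Extend the chosen vertices to a set $X\subseteq X_\Lambda$ of size $p$. Then (a) holds, and

$$d(y,X)\le200\,r_{2\Lambda}(y)\qquad\text{for all }y\in V.\tag{1}$$

If (b) failed for $i$, then $r_\Lambda(v_i)\le r(x)/L$. A member of $X_\Lambda$ scanned before $x$ would lie within $r(x)$ of $v_i$, and hence within $31r(x)$ of $x$. This is impossible.

For (c), let $r$ be the smallest level with $r\ge\rho_i/K$. Then $200r<\rho_i$, so (1) gives $r<r_{2\Lambda}(v_i)$. The items in question therefore weigh less than $2\Lambda/r\le2K\Lambda/\rho_i$. Each of them has $\rho_k\le2\rho_i$. ∎

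We now consider the run of the algorithm with this $\Lambda$. We assume that

$$v_i\in V_j\quad\text{whenever } i\in S^*\text{ and } a_ir_j\le LZ^*.\tag{2}$$

Call item $i$ *padded at scale $t$* if some cell of diameter at most $t$ contains $\mathrm{ball}(v_i,t/b)$. By (2) and Lemma 1(b), an item $i\in S^*$ is padded with probability at least $0.99$ provided that $a_it\le10L\Lambda$.

Given items with scales $t_i>0$, choose one such cell for every padded item and keep the inclusion-maximal ones. We call these the *spanned cells*. They are disjoint, and each lies in $\mathrm{ball}(v_i,t_i)$ for one of the items. Every padded item lies in a spanned cell and contributes at least $a_it_i/b$ to it.

For $x\in X$ let $H_x=\mathrm{ball}(x,30r(x))$, let $S_x$ be the set of items of $S^*$ in $H_x$, and put

$$m_x=\min_{y\in H_x}f(S_x,\{y\}).$$

The next lemma shows that $S_x$ can tie down a facility and at the same time retain a share of $m_x$.

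**Lemma 5.** *Let $m_x>0$. With probability at least $1/2$, the items $S_x$ and suitable outer and inner cells within $\mathrm{ball}(x,36r(x))$ achieve a total score of at least $\lambda+\min\{\lambda,m_x/(80b)\}$.*

*Proof.* Write $r=r(x)$ and $m=m_x$. All scales below are at most $6r$. So the padding bound applies by Lemma 4(b), and all spanned cells lie in $\mathrm{ball}(x,36r)$.

Let $y$ attain $m$, and put $\sigma_i=d(v_i,y)$. We first find, with probability at least $0.92$, two families of pairwise disjoint cells with

$$g(\mathcal R^1)\ge\frac m{80b},\qquad g(\mathcal R^2)\ge\frac m{80b}.\tag{3}$$

*Case 1: for every $z\in H_x$, the items of $S_x$ within $d(z,y)/10$ of $z$ have $\sum a_i\sigma_i\le m/2$.*

Use the scales $\sigma_i/10$ for the items with $\sigma_i>0$. By Markov's inequality, with probability at least $0.96$ the padded items have $\sum a_i\sigma_i\ge3m/4$. Each spanned cell carries at most $m/2$ of this sum. Assign the cells one by one to the currently lighter family. Both families receive at least $m/8$, which gives (3).

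*Case 2: some $z\in H_x$ violates this condition.*

Put $s=d(z,y)>0$. Let $S^1$ be the items of $S_x$ within $s/10$ of $z$, and let $S^2$ be those farther than $s/2$ from $z$. Then $a(S^1)\ge m/(2.2s)$.

Moving the facility from $y$ to $z$ saves at least $0.8s$ per unit of weight in $S^1$. It costs at most $s$ per unit of weight in $S^2$, and no other item loses. The optimality of $y$ gives $a(S^2)\ge0.8\,a(S^1)\ge m/(3s)$.

Use the scale $s/10$ for both sets. The cells spanned by $S^1$ are disjoint from those spanned by $S^2$. With probability at least $0.92$, three quarters of the weight of each set is padded. Both families then have $g\ge m/(40b)$, and (3) holds.

Next consider the items of $S_x$ in $\mathrm{ball}(x,r)$, all at scale $r$. With probability at least $0.96$ their spanned cells satisfy $\sum_A g(A)\ge\frac34\Lambda/b=3\lambda$. Suppose that this and (3) both hold, which has probability at least $0.88$.

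If $\sum_A\min\{g(A),\lambda\}\ge2\lambda$, we take these cells as outer cells and are done. Otherwise exactly one of them, say $A$, has $g(A)\ge\lambda$. The others sum to less than $\lambda$, so $g(A)>2\lambda$.

If a cell of $\mathcal R^1\cup\mathcal R^2$ contains $A$, replace $A$ by that cell. Now every cell of the two families lies inside $A$ or is disjoint from it. Use the former as inner cells of $A$ and the latter as further outer cells.

If one of these further cells has $g\ge\lambda$, the total score is at least $2\lambda$. Otherwise each of them counts in full, and the total score is at least $\lambda+\min\{\lambda,g(\mathcal R^1),g(\mathcal R^2)\}$. ∎

**Lemma 6.** *Under assumption (2), the algorithm returns a configuration of expected value at least $Z^*/(320Kb)$.*

*Proof.* Call $x\in X$ *rich* if $f(S_x,X)>10K\Lambda$, and *poor* otherwise. Let $J$ be the set of items of $S^*$ that lie in no $H_x$ with $x$ poor. Put $\Phi=f(J,X)$.

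Move each poor $x$ to a vertex attaining $m_x$. This at most doubles the cost of an item in $J$. Therefore

$$Z^*\le2\Phi+\sum_{x\text{ poor}}m_x.\tag{4}$$

We construct one configuration for each term.

*First configuration.* For each poor $x$ take the substitute for the items of $S^*$ in $\mathrm{ball}(x,r(x))$. Add the items of $J$. The total cost is at most $c(S^*)$.

As further outer cells take the cells spanned by the items $i\in J$ with $\rho_i>0$, at scales $\rho_i/K$. Lemma 4(c) gives $a_i\rho_i/K\le4\Lambda$, so the padding bound applies. These cells avoid the substitutes. Indeed, for poor $x$, every vertex of $\mathrm{ball}(v_i,\rho_i/K)$ is at distance at least $(1-1/K)\,d(v_i,x)>20r(x)$ from $x$.

For a spanned cell $R$ let $\pi(R)$ be the sum of $a_i\rho_i$ over its padded items. Then $g(R)\ge\pi(R)/(Kb)$. Lemma 4(c) gives $\pi(R)\le4K\Lambda$, that is, $\lambda\ge\pi(R)/(16Kb)$. So $R$ has score at least $\pi(R)/(16Kb)$, and the spanned cells have expected total score at least $\Phi/(20Kb)$.

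The substitutes pay the price $\lambda$ for every poor vertex. There are at most $\Phi/(10K\Lambda)$ rich vertices, and their total price is at most $\Phi/(40Kb)$. The expected value is thus at least $\Phi/(40Kb)$.

*Second configuration.* For each poor $x$ for which the event of Lemma 5 occurs, use $S_x$ and the cells of that lemma. For every other $x\in X$ use the substitute. By Lemma 4(a), the items and cells belonging to different $x$ are disjoint, and the cost is at most $c(S^*)$.

Every $x$ pays its price $\lambda$. A poor $x$ has $m_x\le10K\Lambda$, so $\min\{\lambda,m_x/(80b)\}\ge m_x/(40Kb)$. The expected value is thus at least $\sum_{x\text{ poor}}m_x/(80Kb)$.

By (4), the two expected values sum to at least $Z^*/(80Kb)$. The better configuration therefore has expected value at least $Z^*/(160Kb)$. Lemma 3 loses at most $\lambda/(80K)=\Lambda/(320Kb)\le Z^*/(320Kb)$. ∎

Decompositions with $V_j=V$ for all $j$ are known for two important classes. For every $r$ one can sample, in polynomial time, a partition into parts of diameter at most $r$ which splits a given ball of radius $t$ with probability at most $\beta t/r$. Here $\beta=O(h)$ if $G$ has no $K_h$-minor (Abraham et al. [1, Theorem 3]). Also $\beta=O(h)$ if the distances have doubling dimension at most $h$, where $h\ge1$ (Gupta, Krauthgamer and Lee [13]).

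**Theorem 2.** *DownMedian has a randomized polynomial time algorithm with ratio $O(h)$, for all $p$, on networks without a $K_h$-minor and on networks of doubling dimension at most $h$. In particular, the ratio is constant on planar networks.*

*Proof.* Assumption (2) holds trivially, so we apply Lemma 6 to an optimal set. By Lemma 2 the computed value never exceeds the optimum. It therefore reaches half of the guaranteed expectation with probability $\Omega(1/\beta)$. We repeat the algorithm $O(\beta n)$ times and keep the largest value. ∎

## 5 Downgrading the p-median on general graphs

With $V_j=V$, general graphs may require $\beta$ of order $\log n$. However, (2) asks only that one good solution be covered. In this section we compute locally small sets near which such a solution must exist. The following form of the partition of Calinescu, Karloff and Rabani [6] turns them into a decomposition.

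**Lemma 7.** *Let $M_j\subseteq V$ be sets such that every ball of radius $r_j$ contains at most $m\ge1$ vertices of $M_j$. Then there is a $\beta$-decomposition with $\beta=8(1+\ln m)$ and $V_j=\{v\mid d(v,M_j)\le r_j/10\}$.*

*Proof.* Choose $\varrho\in[r_j/4,r_j/2]$ uniformly, and choose a random order of $M_j$. Assign each vertex to the first member of $M_j$ within distance $\varrho$. The unassigned vertices form one further part. Then (P2) holds.

For (P1) we may assume $t\le r_j/2$. The set $\mathrm{ball}(v,t)$ is split only if the first member $z$ with $d(v,z)\le\varrho+t$ satisfies $|d(v,z)-\varrho|\le t$. If $z$ is the $k$-th closest member to $v$, then $k\le m$, and $z$ precedes the $k-1$ closer members in the order. For fixed $k$ this has probability at most $(8t/r_j)/k$. Summing over $k$ proves (P1). ∎

Call an item *cheap* if $c_i\le B/(4p)$, and *expensive* otherwise. A feasible set contains fewer than $4p$ expensive items. The cheap items either yield a good solution on their own or can be concentrated on few vertices.

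**Lemma 8.** *Given $T>0$, one can find in polynomial time either*

*(i) a feasible set $S$ with $Z(S)\ge T/4$, or*

*(ii) a set $Y$ of fewer than $2p$ vertices such that $f(S,Y)\le15T$ for every feasible set $S$ of cheap items.*

*Proof.* We may assume that cheap items exist. Put $\tau_i=c_iT/(Ba_i)$. Let $F(x,s)$ be the set of cheap items with $d(v_i,x)\le s$ and $\tau_i\le s$. Let $s(x)$ be the least real $s$ with $a(F(x,s))\,s\ge T/(4p)$.

Scan the vertices by nondecreasing $s(x)$. Put $x$ into $Y$ if its distance to all earlier members exceeds $4s(x)$. The sets $\mathrm{ball}(y,2s(y))$, $y\in Y$, are disjoint, and $d(x,Y)\le4s(x)$ for all $x$.

For $y\in Y$ choose an inclusion-minimal set $F_y\subseteq F(y,s(y))$ with $a(F_y)s(y)\ge T/(4p)$. Its items satisfy $c_i\le a_is(y)B/T$. By minimality, $F_y$ without one item costs less than $B/(4p)$, so $c(F_y)\le B/(2p)$.

If $|Y|\ge2p$, take the union of $2p$ of the sets $F_y$. It is feasible. At least $p$ of the corresponding balls contain no facility, and (i) follows.

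Now let $|Y|<2p$. Put $\ell_i=d(v_i,Y)$, and let $J$ be the set of cheap items with $\ell_i>10\tau_i$. In a feasible set, the cheap items outside $J$ contribute at most $10T$ to $f(\cdot,Y)$. So (ii) holds if $f(J,Y)\le5T$.

Assume that $f(J,Y)>5T$. For a vertex $x$ let $J(x)=\{i\in J\mid d(v_i,x)\le\ell_i/10\}$, and put $\ell=d(x,Y)$. Every $i\in J(x)$ has $\ell_i\le10\ell/9$, and hence $J(x)\subseteq F(x,\ell/9)$. Since $\ell/9<s(x)$, we obtain

$$f(J(x),Y)\le\frac{10T}{4p}.\tag{5}$$

In particular, each item of $J$ contributes at most $2.5T$, because $i\in J(v_i)$. So there is a set $S\subseteq J$ with $5T\le f(S,Y)\le10T$. It is feasible, because $c_i\le a_i\ell_iB/(10T)$ on $J$.

For any set $X$ of $p$ facilities, the items outside $\bigcup_{x\in X}J(x)$ pay at least $a_i\ell_i/10$. By (5), $f(S,X)\ge(5T-2.5T)/10=T/4$, which is (i). ∎

Let $U>0$ be a guess of the optimum, let $\kappa\ge64$ be a parameter, and put $T=U/\kappa$. Suppose that Lemma 8 returns a set $Y$. We *relocate* the items as follows.

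- Each cheap item moves to a nearest vertex of $Y$.
- For the expensive items we use nested nets. Put $W_j=V$ if $r_j<1$. Otherwise let $W_j$ be a maximal subset of $W_{j-1}$ with pairwise distances greater than $r_j$. Every vertex is within $2r_j$ of $W_j$. For a weight $a$, let $j(a)$ be the largest level with $ar_j\le T/(8p)$. Each expensive item of weight $a$ moves to a nearest vertex of $W_{j(a)}$.

Write $\tilde Z$ for the objective after relocation. The moves of the cheap items change the objective by at most $15T$, and those of the expensive items by at most $T$. Hence

$$|Z(S)-\tilde Z(S)|\le16T\qquad\text{for every feasible }S.\tag{6}$$

From now on $v_i$ denotes the new location.

Every feasible set now occupies fewer than $6p$ vertices, but the expensive candidates may still be everywhere. The key observation is that an item in a crowded region can be exchanged for one that costs no more and keeps clear of the rest of the solution.

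**Lemma 9.** *One can compute in polynomial time sets $M_j$ such that every ball of radius $r_j$ contains $O(p\log(p\kappa))$ vertices of $M_j$, and such that the following holds. For every feasible set $S$ there is a feasible set $S'$ with $\tilde Z(S')\ge\tilde Z(S)/3202$ and*

$$d(v_i,M_j)\le r_j/10\qquad\text{whenever } i\in S'\text{ and } a_ir_j\le2LU.$$

*Proof.* Call a weight $a$ *active* at level $j$ if $j\ge j(a)$ and $ar_j\le2LU$. An active weight satisfies $ar_j>T/(8pL)$. The weights of expensive items are powers of two, so only $O(\log(p\kappa))$ of them are active at any level.

*Construction.* Start with $M_j=Y\cup W_{j+1}$. For each weight $a$ active at level $j$, scan the expensive items of weight $a$ by nondecreasing cost.

1. An item is a *leader* if its distance to all earlier leaders exceeds $r_j/20$.
2. A leader is *crowded* if at least $6p$ earlier leaders lie within $2r_j$ of it. In that case fix $6p$ of them as its *bundle*.
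3. A crowded leader is *selected* if its distance to all earlier selected leaders exceeds $6r_j$.

Add to $M_j$ the locations of the uncrowded leaders and of all items in the bundles of the selected leaders.

A ball of radius $r_j$ contains at most $6p$ uncrowded leaders of weight $a$, since otherwise the last of them would be crowded. It meets the bundle of at most one selected leader of weight $a$. It also contains at most one vertex of $W_{j+1}$. This proves the bound on $M_j$.

Consider an expensive item $i$ whose weight is active at level $j$. It is within $r_j/20$ of a leader scanned no later than $i$. If that leader is crowded, it is within $6r_j$ of a selected leader scanned no later still. Hence one of the following holds:

- $d(v_i,M_j)\le r_j/20$; or
- there are $6p$ expensive items of weight $a_i$ and cost at most $c_i$, located in $M_j\cap\mathrm{ball}(v_i,9r_j)$, with pairwise distances greater than $r_j/20$.

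*Exchange.* Starting from $S$, process the levels from high to low. At level $j$ consider, one after another, the expensive items of the current set whose weight is active. In the first alternative, keep the item.

In the second alternative, recall that the current set occupies fewer than $6p$ vertices. Each of these is within $r_j/40$ of at most one of the $6p$ candidates. So some candidate is farther than $r_j/40$ from the entire current set, and in particular does not belong to it. Replace the item by this candidate.

We regard a replacement as a move of the item. Weights are preserved and costs do not increase. Let $S'$ be the final set. Over all levels $k\le j$ an item moves by at most $10r_j$ in total.

*Covering.* Cheap items lie in $Y\subseteq M_j$. An expensive item with active weight is within $r_j/20$ of $M_j$ once level $j$ has been processed. It later moves by at most $10r_{j-1}\le r_j/20$. If $j<j(a_i)$, it lies in $W_{j(a_i)}\subseteq W_{j+1}\subseteq M_j$. This proves the covering statement.

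*Objective.* Consider two items with initial distance $s$ and final distance $s'$. If neither moves, then $s=s'$. Otherwise let $j$ be the highest level at which one of them moves. After this level their distance exceeds $r_j/40$. Thus

$$s'\ge\frac{r_j}{40}-20r_{j-1}\ge\frac{r_j}{80},\qquad s\le s'+20r_j\le1601\,s'.$$

Take an optimal facility set for $S'$ and move each facility to the nearest item of $S'$. This at most doubles the cost. Now place the facilities at the initial positions of the same items. The cost for $S$ is then at most $2\cdot1601\,\tilde Z(S')$. ∎

We can now prove the main result.

**Theorem 3.** *DownMedian has a randomized polynomial time algorithm with ratio $O(\log 2p)$, for all undirected networks, all $p$ and all nondecreasing cost functions.*

*Proof.* For every power of two $U$ between $1$ and $2a(I)\,\mathrm{diam}$, put $T=U/\kappa$ and apply Lemma 8.

- In case (i), record the set found with the lower bound $T/4$.
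- In case (ii), relocate the items and compute the sets $M_j$ of Lemma 9. Run the algorithm of Section 4 with the decomposition of Lemma 7. Record the resulting set with its configuration value minus $16T$.

By Lemma 2 and (6), every recorded number is a lower bound on $Z$ for the recorded feasible set. We return the set with the largest bound.

Let $\mathrm{OPT}$ be the maximum of $Z$ over feasible sets, and consider the guess with $\mathrm{OPT}\le U<2\,\mathrm{OPT}$. In case (i) the bound is at least $\mathrm{OPT}/(4\kappa)$.

In case (ii) we have $16T\le\mathrm{OPT}/2$. Applying Lemma 9 to an optimal set and using (6), we obtain a feasible set $S'$ with

$$\frac{\mathrm{OPT}}{6404}\le\tilde Z(S')\le2U.$$

The covering statement of Lemma 9 therefore implies (2) for $S^*=S'$ in the relocated instance. Lemma 7 gives $\beta=O(\log(p\kappa))$. By Lemma 6, the expected recorded bound is at least

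$$\frac{\mathrm{OPT}}{C\log(p\kappa)}-\frac{32\,\mathrm{OPT}}{\kappa}$$

for an absolute constant $C$.

Choose $\kappa=C'\lceil\log_2 2p\rceil$ with a sufficiently large absolute constant $C'$. The second term is then at most half of the first, and both cases give $\Omega(\mathrm{OPT}/\log 2p)$. Recorded bounds never exceed $\mathrm{OPT}$, so $O(n\log 2p)$ repetitions give the required success probability. ∎

## 6 Conclusion

We have shown that downgrading by vertex weights can be approximated for any number of facilities and arbitrary nondecreasing vertex costs, without exceeding the budget. The ratio is constant for the $p$-center. For the $p$-median it is $O(\log 2p)$ in general, and constant in networks with a fixed excluded minor or bounded doubling dimension. The proofs separate the part of a solution that ties down the facilities, which is reproduced exactly, from the remaining cost, of which a share suffices.

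The constants are large, and we do not claim that the ratios are best possible. It would be useful to find small constants for the $p$-center and for planar networks. Another natural direction is to let the actor change edge lengths together with vertex weights. The cells would then depend on the modification itself.
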